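# A Short Proof of the Random Sampling Reduction in Mechanism Design

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mechanism Design, Random Sampling, Sample Complexity, Profit Maximization, Unlimited Supply.

## Abstract

Balcan, Blum, Hartline and Mansour showed that random sampling turns a $\beta$-approximation algorithm for an unlimited-supply pricing problem into an incentive-compatible mechanism that earns a $(1-\epsilon)/\beta$ fraction of the optimal profit, provided the optimum is large enough. We prove their theorem in a few lines from Bernoulli's inequality, Markov's inequality and a union bound. The proof quotes no concentration theorem and has no variance estimate or case analysis. It also lowers the constant in the hypothesis from 18 to 8. The same argument gives their results on structural risk minimization, covers and digital goods, with equal or better bounds.

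## 1 Introduction

A seller who sets prices by looking at bids gives the bidders a reason to lie. Random sampling removes that reason: the seller splits the bidders into two groups and prices each group using only the bids of the other. The question is how much profit this costs, since prices tuned to one group may do worse on the other.

Balcan, Blum, Hartline and Mansour [3, 4] answered this question for an arbitrary class $\mathcal G$ of pricing functions. Suppose that no bidder pays more than $h$ and that prices are computed by a $\beta$-approximation algorithm. Their main theorem [3, Theorem 1] says that the mechanism earns at least $(1-\epsilon)\mathrm{OPT}_{\mathcal G}/\beta$ with probability at least $1-\delta$ whenever

$$\mathrm{OPT}_{\mathcal G}\ \ge\ \beta\,\frac{18h}{\epsilon^2}\ln\frac{2|\mathcal G|}{\delta}.$$

Our contribution is a simpler proof of this theorem, for the same mechanism and in the same generality.

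**The original proof.** Write $g(S_1)$ and $g(S_2)$ for the profits of a function $g$ on the two groups, and $g(S)$ for their sum. The argument in [3] applies McDiarmid's inequality and bounds the resulting sum of squares, in order to compare $|g(S_1)-g(S_2)|$ with $\max[g(S),p]$ for a threshold $p$. This takes two cases. The error then depends on the total profits of the two selected functions, which are unknown. Eliminating them takes three more cases, according to how many exceed $p$.

**The proof given here.** We study $g(S_2)-(1-t)g(S_1)$ instead. With the discount $t$, a single additive error serves for all functions, whatever their profit, so the theorem follows by adding two inequalities. To bound this error we use $1-t$ a second time, as the base of an exponential. Bernoulli's inequality then bounds the factor contributed by bidder $i$ by $1+tg(i)$ or $1-tg(i)$, depending on her coin. These two bounds average to exactly 1, so there is no second-order term to estimate and no parameter to optimize.

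**Related work:** The random sampling auction is due to Goldberg, Hartline and Wright [6]; see [8] for a textbook account and [2, 5] for its competitive ratio. We know of no published proof of the general reduction simpler than the one outlined above.

Our ingredients have precedents. Applying Markov's inequality to an exponential, and bounding the exponential by a chord, are classical steps in proving tail bounds [9]. Products of fair bets are the basic tool of [11]. Discounted differences are known in learning theory as *shifted* or *offset* processes; Zhivotovskiy and Hanneke [12] trace the former to Wegkamp and to Lecué and Mitchell. In auction theory, unequal weights on the two groups appear in the probability-of-ruin argument of Feige, Flaxman, Hartline and Kleinberg [5] (see also [7]), and in the analysis of half sampling by Afshinmehr et al. [1].

The closest result to our Lemma 1 is the finite-class offset Rademacher bound of Liang, Rakhlin and Sridharan [10], a sub-Gaussian estimate with a quadratic offset. An inequality of the same shape as ours follows from it by bounding the squares and rearranging, so we do not claim that shape as new. What we add is its use in the reduction, together with a direct derivation that needs neither the sub-Gaussian estimate nor the conversion. None of the cited results is used in our proofs.

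**Structure of this paper:** Section 2 fixes the model. Section 3.1 contains the entire proof of the main theorem. Sections 3.2, 3.3 and 4 apply the same lemma to the refinements in [3], and Section 5 concludes.

## 2 Definitions

We use the model of [3]. Each bidder $i$ in a set $S$ of $n$ bidders has public information $pub_i$ and private information $priv_i$. When given an offer, she responds in the way that is best for her, and the seller earns $\rho(\mathit{offer},priv_i)\in[0,h]$. Supply is unlimited, so profits from different bidders add.

**Definition 1** *A* pricing function *$g$ assigns an offer to each value of the public information. Its profit from bidder $i$ is $g(i)=\rho(g(pub_i),priv_i)$, and its profit from $S'\subseteq S$ is $g(S')=\sum_{i\in S'}g(i)$. A* comparison class *$\mathcal G$ is a set of pricing functions, and $\mathrm{OPT}_{\mathcal G}=\sup_{g\in\mathcal G}g(S)$.*

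In the count $|\mathcal G|$, two functions are identified if they earn the same profit from every bidder in $S$. For $\beta\ge1$, an algorithm $\mathcal A$ is a *$\beta$-approximation* if on each input $S'\subseteq S$ it returns a member of $\mathcal G$ whose profit on $S'$ is at least $g(S')/\beta$ for all $g\in\mathcal G$. A mechanism is *incentive-compatible* if the offer made to a bidder does not depend on her own report. Throughout, $0<\epsilon,\delta<1$.

For example, in the auction of a digital good each bidder has a value $v_i\in[1,h]$. The function that offers everyone the price $p$ has $g(i)=p$ if $p\le v_i$, and $g(i)=0$ otherwise.

## 3 Generic Reductions

The mechanism $\mathrm{RSOPF}_{(\mathcal G,\mathcal A)}$ of [3] has three steps.

1. Place each bidder in $S_1$ or $S_2$ by an independent fair coin.
2. Let $g_1=\mathcal A(S_1)$ and $g_2=\mathcal A(S_2)$.
3. Make offers to $S_2$ according to $g_1$, and to $S_1$ according to $g_2$.

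It is incentive-compatible by construction, and its profit is $g_1(S_2)+g_2(S_1)$.

### 3.1 The Basic Analysis

We use Bernoulli's inequality in the form $y^x\le 1+x(y-1)$, for $y>0$ and $0\le x\le1$. It says that the convex function $x\mapsto y^x$ lies below its chord on $[0,1]$.

**Lemma 1** *Fix $g:S\to[0,h]$, $0<t<1$ and $a\ge0$. Each of the two inequalities*

$$g(S_2)\ge(1-t)\,g(S_1)-a,\qquad g(S_1)\ge(1-t)\,g(S_2)-a \tag{1}$$

*fails with probability at most $e^{-ta/h}$.*

*Proof:* By symmetry we treat only the first, and by scaling $g$ and $a$ we take $h=1$. Let $q=1-t$ and

$$W=q^{\,g(S_2)-q\,g(S_1)}.$$

Then $W$ is a product of independent factors, one for each bidder. By Bernoulli's inequality, the factor of bidder $i$ is

$$(1/q)^{q\,g(i)}\le 1+t\,g(i)\quad\text{if } i\in S_1,\qquad\qquad q^{\,g(i)}\le 1-t\,g(i)\quad\text{if } i\in S_2.$$

So each factor has mean at most 1, and $\mathbf E[W]\le1$. If the first inequality in (1) fails then $W>q^{-a}$. By Markov's inequality this has probability at most $q^a\le e^{-ta}$. ■

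**Theorem 1** *Let $\mathcal A$ be a $\beta$-approximation for $\mathcal G$, and suppose that*

$$\mathrm{OPT}_{\mathcal G}\ \ge\ \beta\,\frac{8h}{\epsilon^2}\ln\frac{2|\mathcal G|}{\delta}.$$

*Then $\mathrm{RSOPF}_{(\mathcal G,\mathcal A)}$ earns at least $(1-\epsilon)\mathrm{OPT}_{\mathcal G}/\beta$ with probability at least $1-\delta$.*

*Proof:* Let $T=\mathrm{OPT}_{\mathcal G}/\beta$. Comparing $g_1$ on $S_1$ and $g_2$ on $S_2$ with any $g\in\mathcal G$ gives $g_1(S_1)+g_2(S_2)\ge g(S)/\beta$, and hence

$$g_1(S_1)+g_2(S_2)\ge T. \tag{2}$$

Take $t=\epsilon/2$ and $a=\epsilon T/4$ in Lemma 1. By a union bound, (1) holds for all $g\in\mathcal G$, and so for $g_1$ and $g_2$, except with probability at most $2|\mathcal G|e^{-\epsilon^2T/(8h)}\le\delta$. When it holds,

$$g_1(S_2)+g_2(S_1)\ \ge\ (1-t)\big(g_1(S_1)+g_2(S_2)\big)-2a\ \ge\ (1-t)T-2a\ =\ (1-\epsilon)T.\qquad ■$$

Since $8<18$, this proves [3, Theorem 1] in full. The version in terms of the number of bidders [3, Corollary 2] is a special case.

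**Corollary 1** *The conclusion of Theorem 1 holds if $\mathrm{OPT}_{\mathcal G}\ge\beta n$ and $n\ge\frac{8h}{\epsilon^2}\ln(2|\mathcal G|/\delta)$.*

### 3.2 Structural Risk Minimization

Let $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$ be classes with optimal profits $\mathrm{OPT}_k$ and penalties $\mathsf{pen}(\mathcal G_k)$. The mechanism RSOPF-SRM of [3] optimizes profit minus penalty in Step 2. As in [3], a $\beta$-approximation for this problem returns, on input $S_j$, an index $k_j$ and a function $g_j\in\mathcal G_{k_j}$ such that

$$g_j(S_j)-\mathsf{pen}(\mathcal G_{k_j})\ \ge\ \frac1\beta\big(g(S_j)-\mathsf{pen}(\mathcal G_k)\big)\qquad\text{for all } k \text{ and all } g\in\mathcal G_k.$$

**Theorem 2** *Suppose that $\mathsf{pen}(\mathcal G_k)\ge\frac{4h}{\epsilon}\ln(4k^2|\mathcal G_k|/\delta)$ for every $k$. With probability at least $1-\delta$, RSOPF-SRM run with a $\beta$-approximation earns at least*

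$$\max_k\ \frac{1-\epsilon/2}{\beta}\big(\mathrm{OPT}_k-2\,\mathsf{pen}(\mathcal G_k)\big).$$

*Proof:* Apply Lemma 1 to each $g\in\mathcal G_k$ with $t=\epsilon/2$ and $a=(1-t)\mathsf{pen}(\mathcal G_k)\ge\mathsf{pen}(\mathcal G_k)/2$. The total failure probability is at most $\sum_k\delta/(2k^2)<\delta$. If nothing fails, then for every $k$ and every $g\in\mathcal G_k$,

$$g_1(S_2)\ \ge\ (1-t)\big(g_1(S_1)-\mathsf{pen}(\mathcal G_{k_1})\big)\ \ge\ \frac{1-t}{\beta}\big(g(S_1)-\mathsf{pen}(\mathcal G_k)\big).$$

Add the symmetric inequality for $g_2(S_1)$ and maximize over $g$ and $k$. ■

The penalty $\frac{8h}{\epsilon^2}\ln(8k^2|\mathcal G_k|/\delta)$ of [3, Theorem 2] meets our hypothesis, and the guarantee $\max_k\frac1\beta[(1-\epsilon)\mathrm{OPT}_k-2\,\mathsf{pen}(\mathcal G_k)]$ stated there follows. Theorem 2 also permits a penalty that is smaller by a factor of order $1/\epsilon$.

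### 3.3 Improving the Bounds

#### 3.3.1 Counting Possible Outputs

The proofs above use (1) only for $g_1$ and $g_2$. In $|\mathcal G|$ and $|\mathcal G_k|$ it is therefore enough to count the functions that the algorithm can return on subsets of $S$, a collection that does not depend on the coins. This recovers [3, Theorem 3].

#### 3.3.2 Using Covering Numbers

The union bound can also be taken over an approximating class, in the following sense from [3].

**Definition 2** *A finite set $\mathcal G'$ of functions from $S$ to $[0,h]$ is an* $L_1$ multiplicative $\gamma$-cover *of $\mathcal G$ if each $g\in\mathcal G$ has some $g'\in\mathcal G'$ with $\sum_{i\in S}|g(i)-g'(i)|\le\gamma\,g(S)$.*

**Theorem 3** *Let $\mathcal G'$ be such a cover, let $L=\ln(2|\mathcal G'|/\delta)$, and let $\mathcal A$ be a $\beta$-approximation for $\mathcal G$. With probability at least $1-\delta$, $\mathrm{RSOPF}_{(\mathcal G,\mathcal A)}$ earns at least*

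$$\Big(1-\frac\epsilon2-2\gamma\Big)\frac{\mathrm{OPT}_{\mathcal G}}{\beta}-\frac{4hL}{\epsilon}.$$

*Proof:* Let $t=\epsilon/2$ and $a=hL/t$. Profit is nonnegative, so we may assume $1-t-2\gamma\ge0$. By Lemma 1, with probability at least $1-\delta$ every member of $\mathcal G'$ satisfies (1).

Each value $g(i)$ enters either inequality in (1) with a coefficient of absolute value at most 1. Hence every $g\in\mathcal G$ satisfies (1) with $a+\gamma g(S)$ in place of $a$. Let $P=g_1(S_2)+g_2(S_1)$ and $X=g_1(S_1)+g_2(S_2)$. Adding the inequalities for $g_1$ and $g_2$ gives $P\ge(1-t)X-2a-\gamma(X+P)$. Therefore

$$P\ \ge\ \frac{(1-t-\gamma)X-2a}{1+\gamma}\ \ge\ (1-t-2\gamma)X-2a,$$

and (2) completes the proof. ■

This contains both covering theorems of [3]. If $\gamma=\epsilon/12$ and $\mathrm{OPT}_{\mathcal G}\ge12\beta hL/\epsilon^2$, the profit is at least $(1-\epsilon)\mathrm{OPT}_{\mathcal G}/\beta$. The $L_\infty$ covers of [3] are also $L_1$ covers, so this gives [3, Theorem 4] with 12 in place of 72. If $\gamma$ is arbitrary and $\mathrm{OPT}_{\mathcal G}\ge8hL/\epsilon^2$, the profit is at least $(1/\beta-\epsilon-2\gamma)\mathrm{OPT}_{\mathcal G}$, which gives [3, Theorem 5].

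## 4 Auctioning Digital Goods

For a digital good, [3, Theorem 6] removes the dependence on $|\mathcal G|$ by means of a second concentration lemma. The idea there is that low prices have small fluctuations, so their failure probabilities form a convergent series. We keep that idea, but Lemma 1 suffices to carry it out, and it lowers the constant from 8 to 4.

**Theorem 4** *Let $\mathcal G$ consist of the single prices in $[1,h]$ that are powers of $1+\epsilon/2$, let $\mathcal A$ be exact, and let $\delta<1/2$. With probability at least $1-\delta$, $\mathrm{RSOPF}_{(\mathcal G,\mathcal A)}$ earns at least*

$$\mathrm{OPT}_{\mathcal G}-4\sqrt{h\,\mathrm{OPT}_{\mathcal G}\ln(2/(\epsilon\delta))}.$$

*Proof:* Let $\alpha=\epsilon/2$, $L=2\ln(1/(\alpha\delta))>1$ and $t=\sqrt{2hL/\mathrm{OPT}_{\mathcal G}}$. The claimed bound equals $(1-2t)\mathrm{OPT}_{\mathcal G}$, so we may assume $t<1$. Let $a=hL/t=t\,\mathrm{OPT}_{\mathcal G}/2$.

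Number the prices $j=0,1,\dots$ from the highest down. Price $j$ earns at most $h/(1+\alpha)^j\le h/(1+\alpha j)$ from each bidder. Apply Lemma 1 to it with this bound in place of $h$. The probability that (1) fails for some price is at most

$$2\sum_{j\ge0}e^{-L(1+\alpha j)}\ \le\ 2e^{-L}\sum_{j\ge0}(1+\alpha)^{-j}\ =\ 2\alpha(1+\alpha)\delta^2\ <\ \delta.$$

Otherwise (1) and (2) give profit at least $(1-t)\mathrm{OPT}_{\mathcal G}-2a=(1-2t)\mathrm{OPT}_{\mathcal G}$. ■

## 5 Conclusions and Discussion

The reduction of Balcan, Blum, Hartline and Mansour rests on one fact: for $0<q<1$ and profits in $[0,1]$, the variable $q^{\,g(S_2)-q\,g(S_1)}$ has mean at most 1. It is bounded by the final wealth of a gambler who starts with one unit and, for each bidder $i$, stakes a fraction $(1-q)g(i)$ of that wealth at even odds on the event $i\in S_1$. A pricing function that looks much better on $S_1$ than on $S_2$ would make this gambler rich in a fair game.

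The applications in [3] to attribute auctions and combinatorial auctions combine the generic reductions with bounds on the sizes of particular classes and covers. We have not changed those counting arguments, and their bounds can be substituted directly into Theorems 1–3.
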